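# A trust-region method that provably accelerates topology optimization with a reduced basis of bounded size

Claude

*Autonomous unpublished manuscript*

## Abstract

Yano, Huang and Zahr introduced a trust-region method for topology optimization that builds a reduced-order model during the iteration. Their convergence theorem has no rate and is the same for every basis size. We determine how the worst-case cost depends on that size. For a variant that keeps the snapshots of the last $L$ iterations, we prove that an $\varepsilon$-critical design is found after $O(\varepsilon^{-2}(L+1)^{-\beta})$ high-dimensional solves, until $L$ reaches an explicit saturation level. In dimension $d$, this holds for every $\beta<2/d$ if the objective is merely twice continuously differentiable, and for every $\beta<4/d$ if it is of compliance type. The constants are independent of the mesh size, the supports and the normalized load, and no reducibility of the problem is assumed. Worst-case examples show that neither exponent can be increased under the same step conditions, however a basis of that size is selected from past information.

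## 1. Introduction

Density-based topology optimization spends most of its time assembling and factoring a stiffness matrix for each new design. Since successive designs are related, one can project the elasticity equations onto a few earlier solutions. The resulting reduced-order model (ROM) then replaces the high-dimensional model (HDM) for several design updates. Gogu [2] and Choi et al. [3] proceed in this way and use the residual to decide when to enrich the basis.

Another line of work obtains convergence guarantees by placing the ROM in a trust region [4, 5]. Yano, Huang and Zahr [1] brought this approach to topology optimization. Their main result [1, Theorems 7 and 8] is
$$\liminf_{k\to\infty}\chi(\psi_k)=0$$
for a twice continuously differentiable objective and any basis size. Here $\psi_k$ are the trust-region centers and $\chi$ is a criticality measure. They observe that the basis size matters in practice although it is absent from the theory, and their computations use at most twenty vectors.

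Later work added dual corrections and Newton subproblem solvers [6, 7], hyperreduction and general constraints [8, 9], and nonsmooth terms with inexact evaluations [10]. First-order trust-region analysis gives a worst-case bound of $O(\varepsilon^{-2})$ evaluations [11], which is optimal for black-box functions with Lipschitz gradient [12]. Gradient descent attains the same bound without a ROM. It is expected that decay of Kolmogorov widths shortens the iteration [13]. We know of no published result, however, that quantifies the gain from a basis of prescribed size.

Our first contribution is such a result (Theorem 3). We retain the snapshots from a window of $L$ iterations. The number of HDM solves needed to reach $\chi\le\varepsilon$ is then bounded as follows, up to an arbitrarily small loss in the exponents. A window is called long once $L$ exceeds the entry in the last column.

| Objective | $d$ | Short window | Long window |
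|---|---|---|---|
| arbitrary $C^2$ | 2 | $\varepsilon^{-2}L^{-1}$ | $\varepsilon^{-1}$ |
| arbitrary $C^2$ | 3 | $\varepsilon^{-2}L^{-2/3}$ | $\varepsilon^{-6/5}$ |
| compliance type | 2 | $\varepsilon^{-2}L^{-2}$ | $\varepsilon^{-1/2}$ |
| compliance type | 3 | $\varepsilon^{-2}L^{-4/3}$ | $\varepsilon^{-3/4}$ |

The bounds are uniform under mesh refinement. They do not require the adjoints to lie near a space of small dimension. The method differs from that of [1] in four respects: it keeps rejected candidates, adds one sensitivity snapshot per iteration, uses a definite stopping rule for the subproblem, and measures the trust region in mesh-independent norms.

Our second contribution is a matching lower bound for every entry of the table (Theorem 4). The short-window bounds apply to any rule that selects the basis from past information, including proper orthogonal decomposition (POD) of the whole history.

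Several ingredients have precedents.

- Sensitivity snapshots appear in [7, 14].
- Our determinant argument is a variant of those for greedy reduced bases [15, 16].
- The treatment of occasional inaccurate iterations follows the analysis of probabilistic trust-region models [17].
- The width exponent in Theorem 2 is not new. Bachmayr and Cohen [18] obtained an analogue in one dimension. Li and Zhang [19], removing a loss in [20], proved that holomorphic maps preserve width exponents. We give a direct proof of the uniform discrete statement we need, by localization in the spirit of [21].
- The examples combine interpolation of prescribed iterates [11] with the idea of Whitney's function that varies along a curve of critical points [22].

Section 2 states the problem and Section 3 the ROM estimates. Section 4 contains the algorithm and the main theorem, Section 5 the examples, and Section 6 the conclusions. Proofs are in the appendices.

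## 2. Density-based topology optimization with a Helmholtz filter

### 2.1. Linear elasticity

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a box divided into $N_e$ cubes of side $h\le1$ with centers $x_e$. We identify vectors in $\mathbb R^{N_e}$ with piecewise constant functions. Let $X$ be the space of continuous, piecewise multilinear displacements for which a prescribed set of nodal components vanishes. These supports are arbitrary, provided that $X$ contains no nonzero rigid motion. For a constant, symmetric positive definite elasticity tensor $\mathbb E$, put
$$b(a;u,v)=\int_\Omega a\,\mathbb E\nabla^su:\nabla^sv,\qquad \|v\|^2=b(1;v,v),$$
where $\nabla^s$ is the symmetric gradient. The load $f$ is any functional on $X$ with dual norm $\|f\|_*\le1$.

The material law $\alpha:\mathbb R\to[a_0,\infty)$, $a_0>0$, is smooth and is bounded together with its first three derivatives. The cubic law of [1], suitably extended outside $[0,1]$, is an example. The state $U(\rho)\in X$ for a density $\rho$ solves
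$$b(\alpha(\rho);U(\rho),v)=f(v)\qquad\forall v\in X.\tag{1}$$

### 2.2. Helmholtz filter

We use the filter of [23] as discretized in [1], with a fixed radius $r>0$. Given $\psi\in\mathbb R^{N_e}$, let $\phi$ be the scalar, continuous, piecewise multilinear function with
$$\int_\Omega r^2\nabla\phi\cdot\nabla w+\phi w=\int_\Omega\psi w$$
for all such functions $w$. Set $(F\psi)_e=\phi(x_e)$, which is the nodal average on element $e$.

**Lemma 1.** *For $\nu\in(1,2)$ and $\psi\in\mathbb R^{N_e}$, there is a function $\tilde\rho$ with $\tilde\rho(x_e)=(F\psi)_e$ and Hölder norm $\|\tilde\rho\|_{C^\nu}\le C\|\psi\|_\infty$. The constant is independent of $h$.*

*Proof.* See Appendix B.

### 2.3. Optimization problem

Write $u(\psi)=U(F\psi)$. We minimize
$$J(\psi)=j(u(\psi),F\psi)\quad\text{over}\quad \mathcal C=\Big\{\psi\in[0,1]^{N_e}:\int_\Omega\psi\le\bar v\Big\}.$$

**Assumption 1.** The function $j$ is $C^2$. Its first and second derivatives, in the norm $\|u\|+\|\rho\|_\infty$, are bounded by $M$ on $\{\|u\|\le1/a_0\}\times F[0,1]^{N_e}$.

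Every $C^2$ objective has such an $M$. We say that $j$ is of *compliance type* if $j(u,\rho)=\varphi(f(u),\rho)$, where $\varphi$ is $C^2$ and obeys the same bounds on $[-1/a_0,1/a_0]\times F[0,1]^{N_e}$. Compliance itself has $M=1$.

The adjoint $\lambda(\psi)$ solves $b(\alpha(F\psi);v,\lambda)=j_u(u(\psi),F\psi)v$ for all $v\in X$. We measure criticality by the Frank–Wolfe gap
$$G(\psi)=\max\{-J'(\psi)p:\ \psi+p\in\mathcal C\}.\tag{2}$$
The measure $\chi$ of [1] adds the restriction $\|p\|_2\le1$, so $0\le\chi\le G$.

Throughout, $c$ and $C$ are positive constants that depend only on $\Omega,\mathbb E,\alpha,r,M$, the exponents under discussion, and the parameters $\eta_1,\eta_2,\Delta_0,\Delta_{\max}$ below. They do not depend on $h$, the supports, $f$, $\bar v$, the starting point, $L$ or $\varepsilon$.

## 3. Projection-based model reduction

### 3.1. Galerkin reduced-order model

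For a subspace $V\subset X$, define $U_V,u_V,J_V,\lambda_V,G_V$ by replacing $X$ with $V$ in the definitions above. The residual indicator is
$$R_V(\psi)=\|f-b(\alpha(F\psi);u_V(\psi),\cdot)\|_*.$$

We always use the maximum norm for designs and densities. Coercivity gives $\|U_V\|\le1/a_0$, and differentiating (1) bounds the first three derivatives of $U_V$ uniformly in $V$. Since $\|F\psi\|_\infty\le C\|\psi\|_\infty$, the maps $u_V,\lambda_V,J_V,J_V',G_V,R_V$ are $C$-Lipschitz on $\mathcal C$. This includes the case $V=X$. In particular, $J$ and $J_V$ vary by at most $C$ on $\mathcal C$.

### 3.2. Error estimation

The next estimates refine those of [1, Section 3.3] by keeping track of one directional sensitivity.

**Theorem 1.** *Let $x,y\in\mathcal C$, $\|p\|_\infty\le1$, and $u(x),\lambda(x)\in V$. Put*
$$s=\|y-x\|_\infty,\qquad e=\|u(y)-u_V(y)\|,\qquad e_p=\operatorname{dist}(u'(y)p,V).$$
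*Then $cR_V(y)\le e\le CR_V(y)$ and $e\le C\operatorname{dist}(u(y),V)\le Cs$. Moreover,*
$$|(J-J_V)(y)|\le Ces,\qquad |(J-J_V)'(y)p|\le C(e+e_ps).\tag{3}$$
*If $j$ is of compliance type, then*
$$|(J-J_V)(y)|\le Ce^2,\qquad |(J-J_V)'(y)p|\le Ce(e+e_p).\tag{4}$$

*Proof.* See Appendix B.

Taking $y=x$ shows that the value and gradient of the ROM are exact at $x$.

### 3.3. Approximation of sensitivities

Let $\mathcal S$ be the closed convex hull of
$$\{u'(\psi)p:\ \psi\in[0,1]^{N_e},\ \|p\|_\infty\le1\}.$$
Its elements have norm at most $C$. By integration along segments, it contains every secant $(u(y)-u(x))/\|y-x\|_\infty$ with distinct $x,y\in\mathcal C$.

**Theorem 2.** *Let $0<\gamma<2/d$. For each $\delta\in(0,1]$ there is a subspace $W\subset X$ with $\dim W\le C\delta^{-1/\gamma}$ and $\sup_{w\in\mathcal S}\operatorname{dist}(w,W)\le\delta$.*

The algorithm never computes $W$. Its existence limits how often a snapshot can be far from the span of its predecessors.

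**Lemma 2.** *Let $0<\gamma<2/d$ and $\delta>0$. If $w_1,\dots,w_n\in\mathcal S$ satisfy $\operatorname{dist}(w_i,\operatorname{span}\{w_l:l<i\})>\delta$ for all $i$, then $n\le C_1\delta^{-1/\gamma}$.*

Both results are proved in Appendix B.

## 4. Trust-region method with a window of snapshots

### 4.1. Algorithm

As in [1], we allow a residual-based or a distance-based trust-region constraint:
$$\vartheta_k=R_{V_k}\qquad\text{or}\qquad\vartheta_k(\psi)=\|\psi-\psi_k\|_\infty.$$
In the second case we require $\Delta_{\max}>4$.

**Algorithm 1.** Choose $\psi_0\in\mathcal C$, $\varepsilon\in(0,1]$, $L\in\{0,1,\dots,\infty\}$, $0<\Delta_0\le\Delta_{\max}$ and $0<\eta_1<\eta_2<1$. For $k=0,1,\dots$, do the following.

1. **Stopping test.** Stop if $G(\psi_k)\le\varepsilon$.
2. **Model update.** Choose a space $V_k$ containing $u(\psi_k)$, $\lambda(\psi_k)$ and
$$u(\psi_i),\quad u(\hat\psi_i),\quad u'(\hat\psi_i)p_i\qquad\text{for }\max\{0,k-L\}\le i<k.$$
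Set $J_k=J_{V_k}$ and $G_k=G_{V_k}$.
3. **Step computation.** Find $\hat\psi_k\in\mathcal C$ with $\vartheta_k(\hat\psi_k)\le\Delta_k$ such that, with $s_k=\|\hat\psi_k-\psi_k\|_\infty$,
$$J_k(\psi_k)-J_k(\hat\psi_k)\ge\varepsilon s_k/4,\tag{5}$$
$$G_k(\hat\psi_k)\le\varepsilon/2\quad\text{or}\quad\vartheta_k(\hat\psi_k)\ge\Delta_k/2.\tag{6}$$
4. **HDM solve.** Compute $u(\hat\psi_k)$, $\lambda(\hat\psi_k)$, a maximizer $p_k$ in (2) at $\hat\psi_k$, and $u'(\hat\psi_k)p_k$. Set
$$\varrho_k=\frac{J(\psi_k)-J(\hat\psi_k)}{J_k(\psi_k)-J_k(\hat\psi_k)}.$$
5. **Acceptance and radius update.** If $\varrho_k<\eta_1$, set $\psi_{k+1}=\psi_k$ and $\Delta_{k+1}=\Delta_k/2$. Otherwise set $\psi_{k+1}=\hat\psi_k$, with $\Delta_{k+1}=\Delta_k$ if $\varrho_k<\eta_2$ and $\Delta_{k+1}=\min\{2\Delta_k,\Delta_{\max}\}$ if $\varrho_k\ge\eta_2$.

The center violates (6), so $s_k>0$ and $\varrho_k$ is defined. Step 4 uses one stiffness matrix with at most three right-hand sides, and we count it as one HDM solve. Each center is the preceding center or candidate. Hence the vectors in Step 2 span a space of dimension at most
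$$2\min\{k,L\}+2.\tag{7}$$

Any subproblem solver that achieves (5) and (6) may be used. The following conditional gradient iteration is one.

**Lemma 3.** *Start from $y=\psi_k$. While $y$ violates (6), let $p$ attain $G_k(y)$ and replace $y$ by $y+tp$, where $t$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ with*
$$J_k(y+tp)\le J_k(y)-tG_k(y)/2,\qquad\vartheta_k(y+tp)\le\Delta_k.$$
*This procedure completes Step 3 after at most $C\varepsilon^{-2}$ updates.*

*Proof.* See Appendix A.

### 4.2. Convergence and number of HDM solves

Let $N_\varepsilon$ be the index at which Algorithm 1 stops. Including the initial one, the run uses $N_\varepsilon+1$ HDM solves.

**Theorem 3.** *Let Assumption 1 hold. Let $0<\beta<2/d$, or let $0<\beta<4/d$ if $j$ is of compliance type. Put*
$$q=q(\beta)=\min\Big\{\frac1\beta,\frac2{1+\beta}\Big\}.$$
*There are constants $C,C_0$ such that every run of Algorithm 1 stops at a design with $\chi\le G\le\varepsilon$, and*
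$$N_\varepsilon\le\begin{cases}C\,\varepsilon^{-2}(L+1)^{-\beta},&L+1<C_0\varepsilon^{-q},\\[2pt] C\,\varepsilon^{-q},&L+1\ge C_0\varepsilon^{-q}.\end{cases}$$

*Proof.* See Appendix A.

The proof shows that on most iterations of every window, the ROM error behaves like that of a linear model for a function with curvature $(L+1)^{-\beta}$. Restarting gives the following strengthening of the conclusion of [1].

**Corollary 1.** *Run Algorithm 1 with $\varepsilon=1,\frac12,\frac14,\dots$, each time from the last center, and number all centers consecutively. Unless a critical point is reached after finitely many iterations,*
$$\min_{i\le k}\chi(\psi_i)\le C\big((L+1)^{-\beta/2}k^{-1/2}+k^{-1/q}\big),\qquad k\ge1.$$
*With the solver of Lemma 3, we also have $\lim_{k\to\infty}\chi(\psi_k)=0$.*

*Proof.* See Appendix A.

**Remark 1.** For objectives of compliance type, Theorem 3 holds with $\beta<2/d$ even if the sensitivity snapshots are omitted. The basis then consists of at most $L+1$ states. Indeed, (4) bounds the gradient error by $Ce$ whatever the value of $e_p$. The proof for general objectives therefore applies with the test on sensitivities deleted.

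**Remark 2.** The uniform grid and our choice of norms serve only to make the constants uniform. On any fixed mesh, with any linear filter, Lemma 2 holds with a mesh-dependent constant, because $n\le\dim X$ and $\mathcal S$ is bounded. The Euclidean residual norm is then equivalent to $R_V$. Thus Theorem 3 and Corollary 1 also cover the general meshes and the residual constraint of [1], with mesh-dependent constants.

## 5. Worst-case examples

Let $\Omega=(0,1)^d$ be clamped on $x_1=0$. Let $\mathbb E$ be isotropic, $\alpha'(1/2)\ne0$ and $\bar v=3/4$. Choose the load with $\|f\|_*=1$ for which the uniform design $\psi^\circ=\frac12\mathbf 1$ has a state $u^\circ$ that is a positive multiple of $(x_1,0,\dots,0)$.

A *basis rule of size $n$* selects $V_k\ni u(\psi_k),\lambda(\psi_k)$ with $\dim V_k\le n$. It may depend in any way on the elasticity problem, the designs visited so far, and the HDM states, adjoints, objective values and gradients at those designs. Put $\beta_*=2/d$ for the class of all objectives and $\beta_*=4/d$ for those of compliance type.

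**Theorem 4.** *For either class there are constants $c,M>0$ with the following property. Let $1\le n\le c\varepsilon^{-1/\beta_*}$ and $h\le cn^{-1/d}$, and replace Step 2 by any basis rule of size $n$. Then there are an objective in the class, with bound $M$, and a run of Algorithm 1 such that*
$$N_\varepsilon\ge c\,\varepsilon^{-2}n^{-\beta_*}.$$
*During these iterations, every candidate is an exact critical point of the ROM objective and is accepted.*

*Proof.* See Appendix C.

Apply this, for small $\varepsilon$, to the smallest spaces allowed in Step 2, and put $q_*=q(\beta_*)$. If $2L+2\le c\varepsilon^{-q_*}$, we obtain $N_\varepsilon\ge c\varepsilon^{-2}(L+1)^{-\beta_*}$. For larger $L$, take $n=\lfloor c\varepsilon^{-q_*}\rfloor$. By (7), the algorithm agrees with a rule of size $n$ for its first $\lfloor n/2\rfloor$ iterations. Hence some run has
$$N_\varepsilon\ge c\min\{n,\varepsilon^{-2}n^{-\beta_*}\}\ge c\varepsilon^{-q_*}.$$

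Thus the exponents in both regimes of Theorem 3 are sharp. For objectives of compliance type the transition is abrupt. The worst case is at least $c/\varepsilon$ when $L\le c\varepsilon^{-d/4}$. For any small $\eta>0$, it is $O(\varepsilon^{-d/4-\eta})$ when $L\ge C\varepsilon^{-d/4-\eta}$.

**Remark 3.** For general objectives, the Cauchy decrease condition of [1] cannot replace (5) and (6). The authors of [1] note that the residual norm itself, as opposed to a fractional power of it, falls outside their assumptions. Appendix C shows that this restriction matters: with the residual norm, steps satisfying only the Cauchy condition can be rejected forever at a noncritical center.

## 6. Conclusion

A window of $L$ iterations divides the worst-case number of HDM solves by nearly $L^{2/d}$ for arbitrary $C^2$ objectives. For objectives of compliance type the factor is nearly $L^{4/d}$. Both gains persist under mesh refinement.

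These results count HDM solves and do not bound running time by the same quantity. The constants depend on the filter radius and the stiffness contrast, and we have not estimated them numerically. The lower bounds range over all admissible steps and allow a density-dependent term in the objective. Whether pure compliance, or a particular subproblem solver, admits better exponents remains open.

## Appendix A. Proofs of the convergence results

**Proof of Lemma 3.** For either constraint, Theorem 1 and (5) give $|\varrho_i-1|\le C\Delta_i/\varepsilon$ on every completed iteration. A radius below $c\varepsilon$ is therefore never reduced, and $\Delta_k\ge c\varepsilon$.

At an inner iterate, $G_k(y)>\varepsilon/2$ and $\vartheta_k(y)<\Delta_k/2$. Since $J_k'$ and $\vartheta_k$ are Lipschitz, both tests hold for $t\le c\varepsilon$. Each update thus lowers $J_k$ by at least $c\varepsilon^2$, which bounds the number of updates. It also lowers $J_k$ by at least $\varepsilon\|tp\|_\infty/4$. Summation gives (5). ∎

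**Proof of Theorem 3.** Fix an integer $n$ with $1\le n\le L+1$. Put $\gamma=\beta$ for general objectives and $\gamma=\beta/2$ for those of compliance type. Define
$$\delta=(16C_1/n)^\gamma,\qquad\omega=\delta^{\beta/\gamma},\qquad x=\varepsilon/\omega.$$
Thus $\omega$ is $\delta$ or $\delta^2$, and in both cases it is a constant multiple of $n^{-\beta}$. Suppose that iterations $0,\dots,N-1$ are executed.

*Step 1: most iterations are resolved.* The vectors
$$w_k=\frac{u(\hat\psi_k)-u(\psi_k)}{s_k},\qquad w_k'=u'(\hat\psi_k)p_k$$
belong to $\mathcal S$. Call iteration $k$ *resolved* if both are within distance $\delta$ of $V_k$.

In a block of $n$ consecutive iterations, $V_k$ contains $w_i$ and $w_i'$ for every earlier index $i$ of the block. Lemma 2 therefore applies to the subsequence of those $w_k$ with $\operatorname{dist}(w_k,V_k)>\delta$, and likewise to the $w_k'$. Each subsequence has at most $n/16$ terms. The total number $B$ of unresolved iterations satisfies
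$$B\le(N+n)/8.\tag{8}$$

*Step 2: accuracy on resolved iterations.* Put $\iota=\delta$ for the residual constraint and $\iota=1$ for the distance constraint. Let $k$ be resolved. Since $u(\psi_k)\in V_k$, we have $\operatorname{dist}(u(\hat\psi_k),V_k)\le\delta s_k$. Apply Theorem 1 at $\hat\psi_k$ with $p=p_k$. Then $e\le C\delta s_k$, $e_p\le\delta$ and $e\le C\delta\Delta_k/\iota$. Using (3) or (4), together with (5) and $s_k\le1$, we obtain
$$\vartheta_k(\hat\psi_k)\le C\iota s_k,\qquad|\varrho_k-1|\le\frac{C\Delta_k}{\iota x},\qquad G(\hat\psi_k)\le G_k(\hat\psi_k)+C\omega s_k.\tag{9}$$
The last inequality uses $G(\hat\psi_k)=-J'(\hat\psi_k)p_k$ and $-J_k'(\hat\psi_k)p_k\le G_k(\hat\psi_k)$.

*Step 3: the radius.* Set $\Delta_*=\min\{c_0\iota x,\Delta_{\max}\}$. By (9), we can fix $c_0$ so that a resolved iteration with $\Delta_k\le2\Delta_*$ has $\varrho_k\ge\eta_2$. Since $\delta\le C$, we have $\Delta_*\ge c\varepsilon$.

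Consider $P_k=|\log_2(\Delta_k/\Delta_*)|$. It satisfies $P_0\le C\log(2/\varepsilon)$ and increases by at most one per iteration. It decreases by one on a resolved iteration with $\Delta_k\le\Delta_*/2$, because the radius doubles. It also decreases by one on a rejected resolved iteration, because then $\Delta_k>2\Delta_*$.

Let $A$ count the remaining resolved iterations, which are accepted and have $\Delta_k>\Delta_*/2$. From $P_N\ge0$ we get $N-A-B\le P_0+A+B$. With (8), this gives
$$N\le C\big(\log(2/\varepsilon)+n+A\big).\tag{10}$$

*Step 4: the remaining steps are long.* Let $k\le N-2$ be counted by $A$. Then $G(\hat\psi_k)=G(\psi_{k+1})>\varepsilon$. We claim that
$$s_k\ge cx.\tag{11}$$
If the first alternative in (6) holds, this follows from the last inequality in (9). Otherwise $\vartheta_k(\hat\psi_k)>\Delta_*/4$, and there are two cases.

- For the distance constraint, $s_k>\min\{c_0x,\Delta_{\max}\}/4$. Since $s_k\le1<\Delta_{\max}/4$, (11) follows.
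- For the residual constraint, (9) gives $s_k\ge c\min\{x,1/\delta\}$. We have $1/\delta\ge x$ if $\omega=\delta$, and $1/\delta\ge\sqrt x$ if $\omega=\delta^2$. Hence $1\ge s_k\ge c\min\{x,\sqrt x\}$. This forces $x\le C$ and yields (11).

By (5) and (11), each such iteration lowers $J$ by at least $c\varepsilon^2/\omega$. As $J(\psi_k)$ is nonincreasing, $A\le1+C\omega\varepsilon^{-2}$. If $x$ exceeds a suitable constant, (11) contradicts $s_k\le1$, so $A\le1$. Consequently
$$N\le C\big(\log(2/\varepsilon)+n+n^{-\beta}\varepsilon^{-2}\big),\tag{12}$$
and the last term can be omitted if $n\ge C_0\varepsilon^{-1/\beta}$, for some $C_0\ge1$.

*Step 5: choice of $n$.* If $L+1<C_0\varepsilon^{-q}$, take $n=L+1$. Then $n\le C_0\varepsilon^{-2/(1+\beta)}$. The last term of (12) is at least $c\varepsilon^{-2/(1+\beta)}$ and dominates the other two.

Otherwise take $n=\lceil C_0\varepsilon^{-q}\rceil\le L+1$. If $q=1/\beta$, the last term is absent. If $q=2/(1+\beta)$, it is at most $\varepsilon^{-q}$. ∎

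**Proof of Corollary 1.** Summing Theorem 3 over dyadic tolerances shows that $G\le\varepsilon$ is reached within $C(\varepsilon^{-2}(L+1)^{-\beta}+\varepsilon^{-q})$ iterations. Solving for $\varepsilon$ gives the rate, with $G$ in place of $\chi$. In particular, $g_k=G(\psi_k)$ has lower limit zero.

Let $y_i$ and $t_i$ be the inner iterates and step sizes in Lemma 3. Then $\sum_it_i\ge s_k$ and $G_k(y_i)\ge g_k-C\sum_{l<i}t_l$. The updates that begin while $\sum_{l<i}t_l\le g_k/(2C)$ therefore lower $J_k$ by at least $cg_k\min\{g_k,s_k\}\ge cg_k^2s_k$. Hence
$$\sum_kg_k^2\|\psi_{k+1}-\psi_k\|_\infty<\infty.$$
Fix $\tau>0$. If $g_k\ge2\tau$, let $l>k$ be the first index with $g_l<\tau$. Since $G$ is Lipschitz, the terms $k,\dots,l-1$ of this series sum to at least $c\tau^3$. This is impossible for large $k$, so $g_k\to0$. ∎

## Appendix B. Proofs of the error and approximation estimates

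**Proof of Lemma 1.** Extend $\psi$ and $\phi$ by even reflection across the faces of $\Omega$. The extensions are periodic and satisfy the filter equations on the infinite grid. Put
$$\hat a(\theta)=\prod_i\cos^2\frac{\theta_i}2,\qquad\hat m(\theta)=\prod_i\frac{2+\cos\theta_i}3,\qquad\hat k(\theta)=\sum_i2(1-\cos\theta_i)\prod_{l\ne i}\frac{2+\cos\theta_l}3.$$
Inserting plane waves shows that $F$ has the Fourier multiplier
$$\mu(\xi)=\frac{\hat a(h\xi)}{\hat m(h\xi)+r^2h^{-2}\hat k(h\xi)}.\tag{13}$$

Choose $\Theta\in C_c^\infty((-3\pi/2,3\pi/2)^d)$ whose translates by $2\pi\mathbb Z^d$ sum to one. Let $K$ be the inverse Fourier transform of $\Theta(h\xi)\mu(\xi)$. By Poisson summation,
$$\tilde\rho(x)=h^d\sum_eK(x-x_e)\psi_e$$
interpolates $F\psi$, where the sum runs over the infinite grid.

On the support of $\Theta(h\,\cdot)$ we have $h(1+|\xi|)\le C$. There the denominator in (13) is at least $c(1+|\xi|)^2$, and its derivatives of order $l$ are $O((1+|\xi|)^{2-l})$. The derivatives of order $l$ of $\Theta(h\xi)\mu(\xi)$ are therefore $O((1+|\xi|)^{-2-l})$.

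Use a smooth dyadic partition in $\xi$ to write $K=\sum_iK_i$, with $1\le2^i\le C/h$. Integration by parts gives
$$|\nabla^lK_i(x)|\le C2^{i(d-2+l)}(1+2^i|x|)^{-d-1},\qquad l=0,1,2.$$
Since $2^ih\le C$, summing over the grid yields $\|\nabla^l\tilde\rho_i\|_\infty\le C2^{i(l-2)}\|\psi\|_\infty$ for the corresponding parts of $\tilde\rho$. By interpolation, $\|\tilde\rho_i\|_{C^\nu}\le C2^{i(\nu-2)}\|\psi\|_\infty$, which is summable. ∎

**Proof of Theorem 1.** Evaluate all quantities at $y$. Abbreviate
$$b=b(\alpha(Fy);\cdot,\cdot),\qquad\dot b=b(\alpha'(Fy)Fp;\cdot,\cdot),\qquad z=u-u_V,\qquad z^*=\lambda-\lambda_V.$$
The sensitivity $\dot u=u'(y)p$ satisfies $b(\dot u,\cdot)=-\dot b(u,\cdot)$. Let $v$ be its orthogonal projection onto $V$.

The residual is $b(z,\cdot)$, and it vanishes on $V$. Coercivity and Céa's lemma give the assertions about $e$. Subtracting the adjoint equations gives $|b(w,z^*)|\le Ce\|w\|$ for $w\in V$. Hence
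$$\|z^*\|\le C(\operatorname{dist}(\lambda,V)+e)\le Cs.$$
Taylor's formula and Galerkin orthogonality yield
$$J-J_V=b(z,\lambda)+O(e^2)=b(z,z^*)+O(e^2)=O(es).$$
We have $J'p=j_\rho Fp-\dot b(u,\lambda)$, and the same formula holds for the ROM. Therefore
$$(J-J_V)'p=-\dot b(u,z^*)+O(e)=b(\dot u,z^*)+O(e)=b(\dot u-v,z^*)+O(e).$$
This proves (3).

For compliance, $f(u)-f(u_V)=b(z,z)$. The derivative of this difference in direction $p$ is
$$-\dot b(u,u)+\dot b(u_V,u_V)=-2\dot b(u,z)+\dot b(z,z)=2b(\dot u-v,z)+\dot b(z,z).$$
The chain rule for $\varphi$ gives (4). ∎

**Proof of Theorem 2.** Choose $\nu\in(1,2)$ and an integer $T\ge2$ with $d/\nu+d/T\le1/\gamma$. Let $\mathcal A$ be the set of complex coefficients $a$ with $\operatorname{Re}a\ge a_0/2$ that are obtained by sampling, at the element centers, a function in a fixed large ball of $C^\nu$. Extend $b$ bilinearly and complexify real subspaces where needed. For $a\in\mathcal A$, the solution of $b(a;u_a,\cdot)=f$ satisfies $\|u_a\|\le2/a_0$.

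*Step 1: localization.* Let $H$ be defined by $H^\nu=c\delta$, with $c$ small. If $H<h$, take $W=X$. Otherwise choose a coarse tensor grid, aligned with the mesh, with spacings in $[H,4H]$. Let $\zeta_i$ be its multilinear hat functions and $Q_i$ their supports. Let $X_i\subset X$ consist of the functions supported in $Q_i$.

With $I_h$ denoting nodal interpolation, set $M_iv=I_h(\zeta_iv)$. Then $M_iX\subset X_i$ and $\sum_iM_i=I$. Write $\|\cdot\|_i$ for the energy seminorm on $Q_i$. An inverse estimate, applied to $I_h((\zeta_i-\zeta_i(x_e))v)$ on an element $e$, gives
$$\|\nabla^s(M_iv)-\zeta_i(x_e)\nabla^sv\|_{L^2(e)}\le CH^{-1}\|v\|_{L^2(e)}.\tag{14}$$

Put $m=\lceil H^{-\nu/T}\rceil$. There is a subspace $Z_i\subset X$ of codimension at most $Cm^d$ such that
$$\|v\|_{L^2(Q_i)}\le C(H/m)\|v\|_i\qquad\forall v\in Z_i.\tag{15}$$
If $H/m<h$, require $v=0$ on $Q_i$. Otherwise divide $Q_i$ into boxes with sides in $[H/m,4H/m]$, and require $v$ to be $L^2$-orthogonal to the rigid motions on each. On such a box $Q$, the Poincaré–Korn inequality states that $\|v\|_{L^2(Q)}\le C\operatorname{diam}(Q)\|\nabla^sv\|_{L^2(Q)}$. This gives (15).

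Define $B_i(z,v)=b(1;M_iz,v)-b(1;z,M_iv)$, a form that does not depend on $a$. By (14) and (15),
$$|B_i(z,v)|\le Cm^{-1}\|z\|_i\|v\|_i,\qquad\|M_iv\|\le C\|v\|_i\qquad\forall z,v\in Z_i.\tag{16}$$
Choose a complement $Y_i$ of $Z_i$ in $X$ that is orthogonal to $Z_i$ for the seminorm $\|\cdot\|_i$. It is obtained from any complement by subtracting from each basis vector a best approximation in $Z_i$.

*Step 2: improving a local space.* Call $W$ *$D$-local* if $W=\sum_iW_i$ with $W_i\subset X_i$ and $\dim W_i\le D$. Given such a space, we construct a $C(D+m^d)$-local space $W'$ with
$$\operatorname{dist}(u_a,W')\le C(m^{-1}+H)\operatorname{dist}(u_a,W)+CH^\nu\qquad\forall a\in\mathcal A.\tag{17}$$

Let $T_i$ consist of those $v\in X_i\cap Z_i$ for which
$$B_i(y,v)=0,\qquad f(M_iv)=0,\qquad b(\bar a;w,M_iv)=0$$
for all $y\in Y_i$, all $w\in W$, and all sampled affine functions $\bar a$. At most $3^d$ of the spaces $W_l$ contribute on $Q_i$. Thus $T_i$ has codimension at most $C(D+m^d)$ in $X_i$. Obtain $W_i'$ by adding to $W_i$ the orthogonal complement of $T_i$ in $X_i$.

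Fix $a\in\mathcal A$. Let $w$ be the orthogonal projection of $u_a$ onto $W$, and put $z=u_a-w$. On $Q_i$ there are a constant $a_i$ with $|a_i|\ge a_0/2$ and a sampled affine function $\bar a$ such that $|a-a_i|\le CH$ and $|a-\bar a|\le CH^\nu$. Split $z=z_0+y$ with $z_0\in Z_i$ and $y\in Y_i$, so that $\|z_0\|_i\le\|z\|_i$. For $v\in T_i$,
$$b(a;z,M_iv)=f(M_iv)-b(a;w,M_iv)=b(\bar a-a;w,M_iv).$$
Consequently
$$a_i\,b(1;M_iz,v)=a_iB_i(z_0,v)+b(a_i-a;z,M_iv)+b(\bar a-a;w,M_iv).$$
By (16), the orthogonal projection $\bar z_i$ of $M_iz$ onto $T_i$ satisfies
$$\|\bar z_i\|\le C(m^{-1}+H)\|z\|_i+CH^\nu\|w\|_i.$$
Now $u_a-\sum_i\bar z_i\in W'$. The sets $Q_i$ have bounded overlap, so $\|\sum_i\bar z_i\|^2\le C\sum_i\|\bar z_i\|^2$. Since $\|w\|\le C$, summing the squares proves (17).

*Step 3: iteration and differentiation.* Apply (17) $T$ times, starting from $\{0\}$. Since $m^{-1}+H\le2H^{\nu/T}$, we obtain a space $W$ with
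$$\sup_{a\in\mathcal A}\operatorname{dist}(u_a,W)\le CH^\nu,\qquad\dim W\le CH^{-d}m^d\le C\delta^{-1/\gamma}.$$
For $\psi\in[0,1]^{N_e}$ and $\|p\|_\infty\le1$, put $a=\alpha(F\psi)$ and $\dot a=\alpha'(F\psi)Fp$. By Lemma 1, $a+t\dot a\in\mathcal A$ for all complex $t$ in a disk of fixed radius. The map $t\mapsto u_{a+t\dot a}$ is holomorphic, with derivative $u'(\psi)p$ at zero. Cauchy's estimate for its component orthogonal to $W$ gives $\operatorname{dist}(u'(\psi)p,W)\le CH^\nu\le\delta$. The bound extends to the closed convex hull. ∎

**Proof of Lemma 2.** Since $\mathcal S$ is bounded, it suffices to treat $\delta\le1$. Apply Theorem 2 with accuracy $\delta/2$ and an exponent $\gamma'\in(\gamma,2/d)$. Put $D=\max\{1,\dim W\}$. We may assume that $t=n/D\ge2$.

Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of the map $\mathbb R^n\to X$ with columns $w_i$. Gram–Schmidt orthogonalization gives $\prod_i\sigma_i^2\ge\delta^{2n}$. We also have $\sum_i\sigma_i^2\le Cn$. Comparison with the projections of the columns onto $W$ gives $\sum_{i>D}\sigma_i^2\le n\delta^2/4$. The arithmetic–geometric mean inequality, applied to both groups, yields
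$$\delta^{2n}\le(Ct)^D(\delta^2/2)^{n-D}.$$
Thus $2^{t-1}\le Ct\delta^{-2}$, and $t\le C\log(2/\delta)$. Hence $n\le C\delta^{-1/\gamma'}\log(2/\delta)\le C\delta^{-1/\gamma}$. ∎

## Appendix C. Construction of the worst-case examples

We work in the setting of Section 5. Let $A_h$ and $D_h$ be the stencils whose symbols are the numerator and denominator of (13). The first is a local average. The second is a local average plus a combination of averaged second differences. For a smooth function $g$ supported at distance at least $2h$ from $\partial\Omega$, sampled at the element centers,
$$FD_hg=A_hg,\qquad\|D_hg\|_\infty\le C\|g\|_{C^2}.\tag{18}$$

**Lemma 4.** *Let $h\le cn^{-1/d}$ and $\dim V\le n$. There is a direction $p$ such that $Fp$ vanishes on $\{x_1>1/2\}$ and*
$$\|p\|_\infty\le1,\qquad\|Fp\|_\infty\le Cn^{-2/d},\qquad\operatorname{dist}(u'(\psi^\circ)p,V)\ge cn^{-2/d}.$$

*Proof.* Place $2n$ disjoint cubes of side $H\asymp n^{-1/d}$ in $\Omega\cap\{x_1<1/2\}$. Let $\theta_i$ be rescaled copies of one smooth bump of height one, supported in the middle of these cubes. For $y\in\mathbb R^{2n}$ put $\theta_y=\sum_iy_i\theta_i$ and $p(y)=D_h(H^3\partial_1\theta_y)$. By (18), $\|p(y)\|_\infty\le C|y|_\infty$ and $\|Fp(y)\|_\infty\le CH^2|y|_\infty$.

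Test the sensitivity equation with $v=(I_h\theta_y,0,\dots,0)$, for which $\|v\|\le CH^{d/2-1}|y|_2$. By isotropy, its right-hand side is a fixed nonzero multiple of $\int Fp(y)\,\partial_1I_h\theta_y$. On cube $i$, both $H^{-3}Fp(y)$ and $\partial_1I_h\theta_y$ equal $\partial_1\theta_y+O(hH^{-2}|y_i|)$. For small $h/H$, the integral is thus at least $cH^{d+1}|y|_2^2$. It follows that
$$\|u'(\psi^\circ)p(y)\|\ge cH^{2+d/2}|y|_2.$$

The vectors $y$ with $u'(\psi^\circ)p(y)\perp V$ form a space of dimension at least $n$. The map sending $y$ to the component of $u'(\psi^\circ)p(y)$ orthogonal to $V$ therefore has squared Hilbert–Schmidt norm at least $cnH^{4+d}\ge cH^4$. This squared norm is the mean of $\operatorname{dist}(u'(\psi^\circ)p(y),V)^2$ over $y\in\{\pm1\}^{2n}$. Choose a sign vector attaining at least the mean, and divide $p(y)$ by a constant. ∎

We also use two classical results.

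- **Assouad's embedding** [24]. For some integer $m$ there is a map $\Gamma:[0,1]\to\mathbb R^m$ with $\Gamma(0)=0$ and $c|x-y|^{1/2}\le|\Gamma(x)-\Gamma(y)|\le|x-y|^{1/2}$.
- **Whitney's extension** [25, Chapter VI]. Let finitely many points $t_k\in\mathbb R^m$ and values $v_k$ satisfy $|v_k|\le1$ and $|v_k-v_l|\le A|t_k-t_l|^2$. Then there is a function $\Phi$ with $\Phi(t_k)=v_k$, $\nabla\Phi(t_k)=0$, and $C^{1,1}$ norm bounded in terms of $A$ and $m$. For these data, Whitney's formula is constant near each $t_k$ and smooth elsewhere, so $\Phi\in C^\infty$.

**Proof of Theorem 4.** We first construct the iterates and then an objective that admits them. We will fix a small constant $\kappa$ and then large constants $\Lambda_1,\Lambda_2$. Set
$$s=\Lambda_1\varepsilon n^{\beta_*},\qquad\sigma=sn^{-\beta_*/2},\qquad\tau=sn^{-2/d},\qquad K=\lfloor\sigma^{-2}\rfloor.$$
Then $\tau\le\sigma\le s$ and $\sigma^2=\Lambda_1\varepsilon s$. The restriction on $n$ lets us make $s$ smaller than any prescribed constant. In particular, $s\le\kappa$.

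*Step 1: coarse coordinates.* Fix smooth functions $g_1,\dots,g_m$ with disjoint compact supports in $\Omega\cap\{x_1>1/2\}$, each equal to one on a ball. For $t\in\mathbb R^m$ put $Et=D_h\sum_it_ig_i$. Let $\pi_i(\rho)$ be the value of $\rho-\frac12$ on an element at the center of the $i$th ball. By (18) and $F\mathbf 1=\mathbf 1$,
$$\pi\big(F(\psi^\circ+Et\pm sp)\big)=t$$
for every direction $p$ from Lemma 4.

Put $t_k=\kappa\Gamma(k\sigma^2)$ for $0\le k\le K$. Since $|t_k-t_l|\ge c\kappa\sigma|k-l|^{1/2}$, there is $\Phi$ with
$$\|\Phi\|_{C^2}\le C,\qquad\Phi(t_k)=-k\sigma^2,\qquad\nabla\Phi(t_k)=0.$$
Choose cutoffs $\zeta_k$ on $\mathbb R^m$ that equal one near $t_k$, have disjoint supports of diameter $O(\sigma)$, and satisfy $|\nabla^l\zeta_k|\le C\sigma^{-l}$ for $l\le2$.

*Step 2: the iterates.* Start with $\psi_0=\psi^\circ$. Once the rule has selected $V_{k-1}$, take $p$ from Lemma 4 for that space. Since $U''$ is bounded,
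$$u(\psi^\circ+Et_k+sp)-u(\psi^\circ+Et_k-sp)=2s\,u'(\psi^\circ)p+O(\kappa\tau),$$
with an implied constant independent of $\kappa$. For small $\kappa$, one of the two states on the left is therefore at distance at least $c\tau$ from $V_{k-1}$. Let $\psi_k$ be the corresponding design. We also take $\kappa$ so small that $\|\psi_k-\psi^\circ\|_\infty\le1/8$. The ball of radius $1/8$ about $\psi_k$ is then feasible.

Write $\rho_k=F\psi_k$, $z_k=U(\rho_k)-U_{V_{k-1}}(\rho_k)$ and $e_k=\|z_k\|$. The ROM state is exact at $\rho_{k-1}$, so
$$\|\psi_k-\psi_{k-1}\|_\infty\le Cs,\qquad\|\rho_k-\rho_{k-1}\|_\infty\le C\sigma,\qquad c\tau\le e_k\le C\sigma.\tag{19}$$
In both constructions below, $J(\psi_k)$, $J'(\psi_k)$ and $\lambda(\psi_k)$ are determined by the quantities defined up to index $k$. The rule can thus select $V_k$, and the induction continues.

*Step 3a: general objectives.* For $k\ge1$ let $\ell_k$ be a functional of norm one with $\ell_k(z_k)=e_k$. Put $e_0=\sigma$ and $\ell_0=0$. With $t=\pi(\rho)$, define
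$$j(u,\rho)=\Phi(t)+\sum_{k=0}^K\big[\zeta_k(t)(t-t_k)_1\big]\Big[\sigma\tanh\frac{e_k-\ell_k(U(\rho)-u)}\sigma\Big].$$
The derivatives of order $l\le2$ of each bracket are $O(\sigma^{1-l})$, and the summands have disjoint supports. Hence Assumption 1 holds with a fixed $M$.

Both brackets of the $k$th summand vanish at $(U_{V_{k-1}}(\rho_k),\rho_k)$. Thus $J_{k-1}'(\psi_k)=0$ and $J_{k-1}(\psi_k)=J(\psi_k)=-k\sigma^2$, so $\varrho_{k-1}=1$. At the exact state, $\lambda(\psi_k)=0$, and the derivative of $J$ in the direction $E(1,0,\dots,0)$ is $\sigma\tanh(e_k/\sigma)\ge c\tau$. As $\beta_*=2/d$, we have $\tau=\Lambda_1\varepsilon$. Therefore $G(\psi_k)\ge c\Lambda_1\varepsilon$.

*Step 3b: objectives of compliance type.* Here $\tau=\sigma$. For $k\ge1$ put
$$\mathcal E_k(\rho)=f\big(U(\rho)-U_{V_{k-1}}(\rho)\big),\qquad\ell_k=\mathcal E_k'(\rho_k).$$
Let $\ell_0$ be $\sigma$ times the linear part of $\pi_1$. Since $\mathcal E_k$ is the energy of the state error, (19) gives $c\sigma^2\le\mathcal E_k(\rho_k)\le C\sigma^2$ and $\|\ell_k\|\le C\sigma$. With $t=\pi(\rho)$, define
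$$j(u,\rho)=f(u)-f(U(\rho))+\Lambda_2\Phi(t)+\sum_{k=0}^K\zeta_k(t)\,\sigma^2\tanh\frac{\ell_k(\rho-\rho_k)}{\sigma^2}.$$
The factor multiplying $\zeta_k$ has derivatives $O(\sigma^{2-l})$ of order $l\le2$. Hence $j$ is of compliance type with a fixed $M$. Moreover,
$$J(\psi_k)=-\Lambda_2k\sigma^2,\qquad J'(\psi_k)=\ell_kF,\qquad\lambda(\psi_k)=u(\psi_k),\qquad J_{k-1}=J-\mathcal E_k\circ F.$$
Thus $J_{k-1}'(\psi_k)=0$, and $\varrho_{k-1}\ge\Lambda_2/(\Lambda_2+C)\ge\eta_2$ for large $\Lambda_2$.

The function $\mathcal E_k$ and its derivative vanish at $\rho_{k-1}$, and its third derivative is bounded. For small $\sigma$, Taylor's formula gives
$$J'(\psi_k)(\psi_k-\psi_{k-1})=2\mathcal E_k(\rho_k)+O(\sigma^3)\ge c\sigma^2.$$
By (19), $G(\psi_k)\ge c\sigma^2/s=c\Lambda_1\varepsilon$ for $k\ge1$. Also $G(\psi_0)\ge c\sigma\ge c\Lambda_1\varepsilon$.

*Step 4: admissibility.* In both cases take $\hat\psi_{k-1}=\psi_k$. This point is critical for $J_{k-1}$, so (6) holds. The predicted reduction is at least $\sigma^2=\Lambda_1\varepsilon s$. For large $\Lambda_1$, condition (5) follows from (19), and $G(\psi_k)>\varepsilon$ for all $k\le K$. The radius never decreases, and $\vartheta_{k-1}(\psi_k)\le Cs\le\Delta_0$ for either constraint. The sequence is therefore a run of the algorithm with $N_\varepsilon>K\ge c\varepsilon^{-2}n^{-\beta_*}$. ∎

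**The example of Remark 3.** Fix a sufficiently fine mesh. Let $\psi_0=\frac14\mathbf 1$ and $V=\operatorname{span}\{u(\psi_0)\}=\operatorname{span}\{u^\circ\}$. Take $p$ from Lemma 4 with $n=1$. Then
$$(u-u_V)(\psi^\circ+tp)=tz+O(t^2)$$
with $z\ne0$. Choose a functional $\ell$ with $\ell(z)>0$. Let $j$ be smooth, equal to the mean of $\rho-\frac14$ for $\rho$ near $\frac14\mathbf 1$, and equal to $\ell(u-U(\rho))$ for $\rho$ near $\frac12\mathbf 1$.

Then $J(\psi_0)=0$, $\chi(\psi_0)>0$ and $\lambda(\psi_0)=0$. Thus $V$ is the space used in [1] when no POD vectors are retained. For small fixed $c$, the candidate $\psi^\circ+c\Delta_kp$ has residual norm at most $\Delta_k$. Its predicted reduction is at least $c\Delta_k\ell(z)/2$. After scaling $\ell$, this meets the Cauchy condition of [1], which demands at most a fixed multiple of $\chi(\psi_0)\Delta_k$. The actual reduction is zero, so every step is rejected.
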